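\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\play}{\mathcal{P}}
\newcommand{\chibar}{\overline{\chi}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}

\title{Cooperative Online Learning: \\ How Far Do You Need to See?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network of $N$ agents solves an online learning problem. At each step an adversary activates one agent, who makes a prediction and shares the loss function with its neighbors. We determine how much regret is added when each agent knows the network only up to distance $r$ from itself. For two experts and every horizon $T\ge N$, the worst-case price of this restriction is a factor $N^{\Theta(1/r)}$ over the minimax regret of agents who know the whole network. A radius of order $\log N$ is therefore necessary and sufficient for optimal regret up to constants. The upper bound holds on every network and for any number of experts, and needs no formula for the minimax regret. The lower bound applies to all algorithms, even though agents see the source of every feedback. We also study the rate $\sqrt{\chibar T}$ known for online convex optimization, where $\chibar$ is the clique-covering number. A radius $O(\log N)$ suffices to attain it, and a radius $\Omega(\log N/\log\log N)$ is necessary. With radius one, cooperation can be useless on a union of three cliques.
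\end{abstract}

\section{Introduction}
\label{s:intro}
In a large distributed learning system, a node usually knows its surroundings and little else. A sensor can discover the devices a few hops away, but collecting a map of the entire network takes the kind of global coordination that distributed designs try to avoid. It is therefore important to know how much of that map a learner needs.

Cesa-Bianchi, Cesari, and Monteleoni \cite{ccm} raised this question in a model where one agent at a time is asked to predict, and its loss function is then shown to its neighbors. If activations are i.i.d.\ and independent of the losses, they obtain the optimal regret $\sqrt{\alpha T}$, where $\alpha$ is the independence number, with no knowledge of the network. If activations are adversarial, they prove two results. Agents who know nothing, not even which rounds are their own, may suffer linear regret. Agents who are handed a minimum clique cover achieve regret $O(\sqrt{\chibar T})$.

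These two results leave the value of knowing the graph undetermined. An agent who recognizes its own rounds can discard all other feedback, and this gives regret $O(\sqrt{NT})$ with no information about the network. At the other extreme, a minimum clique cover is a global object. What is at stake is the whole benefit of cooperation, a factor of up to $\sqrt N$. Since feedback travels a single hop, one might expect one or two hops of knowledge to recover most of it.

We show that this is false, and we find the trade-off. Call an algorithm \textsl{$r$-local} if each agent knows the network within distance $r$ and sees the source of each feedback it receives. This covers every algorithm that spends $r$ rounds on unrestricted message passing before learning starts. Let $\Pi_r(N,T)$ be the factor that the best $r$-local algorithm loses, in the worst case, against agents who know the entire network. Our main result (Theorem~\ref{t:main}) is that, for two experts and an absolute constant $c>0$,
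\[
 c\,N^{c/r}\;\le\;\Pi_r(N,T)\;\le\;N^{3/r}+2
 \qquad\text{for all $r\ge1$ and $T\ge N$.}
\]
Every constant radius costs a polynomial factor, and the price is bounded exactly when $r=\Omega(\log N)$. The upper bound competes with the minimax regret of each network, whatever graph parameter that turns out to be.

The same phenomenon affects the guarantee of \cite{ccm}. For general convex losses, an $r$-local algorithm attains regret $O\big(\sqrt{N^{3/r}\chibar T}\big)$ (Theorem~\ref{t:cover}). Conversely, every $r$-local algorithm loses a factor $N^{\Omega(1/(r\log 2r))}$ over $\sqrt{\chibar T}$, on networks where $\alpha$ and $\chibar$ agree up to a constant (Theorem~\ref{t:cliques}). For $r=1$ the regret can be $\Omega(\sqrt{NT})$ although $\chibar=3$ (Theorem~\ref{t:one}).

The upper bounds average optimal strategies over a random family of small, non-adjacent clusters. The lower bounds hide a Simpson's paradox in the network. Three quarters of the active agents favor one expert, yet each of them hears equally strong evidence for both, and can tell whom to trust only by looking far away. The main technical work is to build such networks so that they are also \textsl{easy} for agents who know them. For the tight bound, this requires a strategy that profits from cooperation at every horizon on networks without short cycles (Lemma~\ref{l:expander}).

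\section{Related Works}
\label{s:related}
Cooperation among nonstochastic learners was studied for bandits in \cite{ak,cgmm}. Our protocol is the adversarial activation setting of \cite{ccm}, and the star graph in their linear lower bound is the model for our hard instances. Later work adds partial feedback under stochastic activations \cite{ccd}, or lets feedback reach distant agents with delays \cite{himm}. Achddou et al.\ \cite{acl} let agents fetch their neighbors' models. Under adversarial activations they give one bound for weights chosen from local information, and another for weights chosen from the full graph. We know of no earlier regret lower bound that depends on how much of the graph an agent sees.

Gatmiry and Schneider \cite{gs} study learners whose rounds observe one another according to a known graph. They average full-information learners over a fractional cover by ordered cliques, and our upper bounds use the same kind of averaging. In that model, Li and Li \cite{ll} show that estimating the average loss from a sample of visible rounds can beat every such cover, even on graphs of large girth. Lemma~\ref{l:expander} also uses neighbors as a sample, but it has to handle an unknown schedule in which each agent may be activated arbitrarily often. In both papers the learner knows the graph.

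The value of local information is a classical topic in distributed optimization \cite{py}. Kuhn, Moscibroda, and Wattenhofer \cite{kmw} approximate covering linear programs on $n$ nodes within $n^{O(1/r)}$ from radius $r$, using the decompositions of Linial and Saks \cite{ls}. Theorem~\ref{t:cover} transfers their approach to learning, with the random partitions of \cite{ckr,mn}. They also prove a lower bound $n^{\Omega(1/r^2)}/r$. Bounds of this type concern algorithms that must output a feasible solution. A learner need not produce a cover, and it can draw inferences from the losses it observes, so they do not imply regret bounds. We borrow two standard devices from that literature: Ramanujan graphs look locally like trees (see, e.g., \cite{cl}), and a long augmenting path cannot be detected locally.

\section{Preliminaries and definitions}
\label{s:prelim}
A \textsl{network} is an undirected graph $G=(V,E)$ with $\varnothing\neq V\subseteq[N]=\{1,\dots,N\}$. We write $B_r(v)$ for the set of vertices within distance $r$ of $v$, and put $\cn_v=B_1(v)$ and $\Gamma_v=\cn_v\setminus\{v\}$. The subgraph induced by $C\subseteq V$ is $G[C]$. The independence number is $\alpha(G)$, and $\chibar(G)$ is the least number of cliques that partition $V$.

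The environment secretly fixes a sequence $\omega=(v_1,\ell_1),(v_2,\ell_2),\dots$ of length $|\omega|\le T$, where $v_t\in V$ and $\ell_t$ is a convex loss on a convex set $\cx$. At step $t$,
\begin{enumerate}
\item agent $v_t$ predicts $x_t\in\cx$;
\item every agent in $\cn_{v_t}$ appends the pair $(v_t,\ell_t)$ to its \textsl{history}.
\end{enumerate}
Nothing else is communicated. Agents are asynchronous, so histories carry no time stamps. A \textsl{strategy} $A$ for $G$ assigns to each agent a map from histories to $\cx$. Its regret against $x\in\cx$ is
\[
 \Reg(A,\omega,x)=\sum_{t=1}^{|\omega|}\big(\ell_t(x_t)-\ell_t(x)\big),
\]
and its \textsl{regret on $G$} is the supremum of this quantity over $x$ and $|\omega|\le T$. The \textsl{minimax regret} $R_T^*(G)$ is the infimum over all strategies for $G$. Randomization does not help, even if shared: histories do not depend on predictions, so by convexity each prediction can be replaced by its mean.

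\begin{definition}
The \textsl{view} of agent $v$ is the labeled graph $G[B_r(v)]$ with root $v$. An \textsl{$r$-local algorithm} is a map from views and histories to $\cx$. The same map is used on all networks, but it may depend on $N$, $T$, and $r$.
\end{definition}

With $d$ experts, $\cx$ is the probability simplex in $\R^d$ and losses are linear with coefficients in $[0,1]$. For $d=2$ we identify $\cx$ with $[-1,1]$ and the experts with the signs $\sigma=\pm1$. A loss is then described by the \textsl{label} $y_t=\ell_t(-1)-\ell_t(1)\in[-1,1]$, and the regret against $\sigma$ is $\frac12\sum_t(\sigma-x_t)y_t$.

\begin{definition}
The \textsl{price of locality} $\Pi_r(N,T)$ is the infimum of the numbers $\Pi$ with the following property. For every $R>0$, some $r$-local algorithm has regret at most $\Pi R$ on all networks $G$ with $R_T^*(G)\le R$.
\end{definition}

The target $R$ is a single public parameter, comparable to a learning rate. Taking $R=R^*_T(G)$ for any one network shows that $\Pi_r(N,T)\ge1$. We can now state the main result.

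\begin{theorem}
\label{t:main}
There is an absolute constant $c>0$ such that, for two experts and all integers $r\ge1$ and $T\ge N\ge1$,
\[
 c\,N^{c/r}\le\Pi_r(N,T)\le N^{3/r}+2 .
\]
The upper bound holds for any number of experts and all $T\ge1$.
\end{theorem}

The upper bound is proved in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}.

\section{Local Algorithms}
\label{s:upper}
We cut the network at random into small clusters with no edges between them, leaving some agents out. Each cluster can run a strategy designed for it. Since losses are convex, the agents need not agree on a realization of the cut. Each of them averages over all realizations in which it was kept.

The following lemma adapts the random partitions of \cite{ckr,mn}.

\begin{lemma}
\label{l:cut}
Let $\pi=N^{-3/r}$. For every network there is a random set $U\subseteq V$ such that, for all $v\in V$:
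\begin{enumerate}
\item $\Pb(v\in U)=\pi$;
\item the connected component of $v$ in $G[U]$ (empty if $v\notin U$) lies in $B_r(v)$, and its law is determined by $N$, $r$, and the view of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=\lceil r/3\rceil$, so that $3\rho-2\le r$. Draw a uniformly random order of $V$ and an independent uniform $\tau\in[\rho]$. The \textsl{leader} of $v$ is the first vertex of $B_\tau(v)$. Call $v$ \textsl{interior} if its leader lies in $B_{\tau-1}(v)$. By the AM--GM inequality, this has probability
\[
 \pi_v=\frac1\rho\sum_{j=1}^{\rho}\frac{|B_{j-1}(v)|}{|B_j(v)|}\ge|B_\rho(v)|^{-1/\rho}\ge\pi .
\]
Put each interior vertex $v$ in $U$ independently with probability $\pi/\pi_v$. This gives the first claim.

If $u$ and $v$ are adjacent and interior, both leaders lie in $B_\tau(u)\cap B_\tau(v)$, so they coincide. Hence all vertices of a component of $G[U]$ are within distance $\rho-1$ of one leader, and the component of $v$ lies in $B_{2\rho-2}(v)$. Whether a vertex $u$ of this ball belongs to $U$ depends only on $\tau$, the coin of $u$, and the graph and order induced on $B_\rho(u)\subseteq B_r(v)$.
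\end{proof}

For nonempty $C\subseteq V$, let $w_C=\Pb\big(C\text{ is a component of }G[U]\big)/\pi$. Then $\sum_{C\ni v}w_C=1$, and agent $v$ can compute all positive weights in this sum, together with the corresponding graphs $G[C]$.

Suppose that a strategy $A^H$ has been fixed in advance for every network $H$. In the \textsl{averaged algorithm}, agent $v$ runs its part of $A^{G[C]}$ for each such $C\ni v$, using only the feedback that comes from $C$. It then plays the average of these predictions with weights $w_C$. This algorithm is $r$-local. Let $\omega_C$ be the subsequence of rounds with $v_t\in C$. Convexity and $\sum_{C\ni v}w_C=1$ give
\begin{equation}
\label{e:avg}
 \Reg(A,\omega,x)\le\sum_C w_C\Reg\big(A^{G[C]},\omega_C,x\big)
 \qquad\text{and}\qquad
 \sum_C w_C|\omega_C|=|\omega| .
\end{equation}

We first apply this to clique covers. The next result holds for any convex problem that admits a single-agent algorithm with regret at most $\Lambda\sqrt n$ after $n$ steps, for all $n$. Online Mirror Descent is one such algorithm.

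\begin{theorem}
\label{t:cover}
There is an $r$-local algorithm, which needs neither $T$ nor $\chibar(G)$, whose regret on every network $G$ is at most $\Lambda\sqrt{N^{3/r}\,\chibar(G)\,T}$.
\end{theorem}
\begin{proof}
As in \cite{ccm}, let $A^H$ run one copy of the single-agent algorithm on each clique of a fixed minimum clique cover of $H$. By the Cauchy--Schwarz inequality, its regret after $n$ steps is at most $\Lambda\sqrt{\chibar(H)n}$. Since $\chibar$ is additive over components,
\[
 \sum_C w_C\,\chibar(G[C])=\frac{\E\,\chibar(G[U])}{\pi}\le\frac{\chibar(G)}{\pi}.
\]
Applying the Cauchy--Schwarz inequality to \eqref{e:avg} completes the proof.
\end{proof}

To compete with $R_T^*(G)$ we need a replacement for the additivity of $\chibar$. A cluster does not know how many of the $T$ rounds it will receive, so we give it a fixed allowance per round. Consider $d$ experts and a target $R$. Put $\lambda=2R/T$ and
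\[
 \Psi(H)=\min_{A}\ \sup_{|\omega|\le T}\ \max_{i\in[d]}\ \big(\Reg(A,\omega,i)-\lambda|\omega|\big),
\]
where $A$ ranges over the strategies for $H$. The empty sequence shows that $\Psi(H)\ge0$. The minimum is attained, here and in the definition of $R_T^*$, because strategies form a compact product of simplices and the objective is lower semicontinuous.

\begin{lemma}
\label{l:super}
Suppose $R_T^*(G)\le R$. If $C_1,\dots,C_k\subseteq V$ are disjoint and no edge joins two of them, then $\sum_j\Psi(G[C_j])\le R$.
\end{lemma}
\begin{proof}
Let $A$ be a strategy with regret at most $R$ on $G$. The regret against a fixed expert is affine in the strategy. Averaging over all relabelings of the experts, we may therefore assume that $A$ commutes with these relabelings.

Discard the sets with $\Psi(G[C_j])=0$, and let $\delta>0$ be smaller than all remaining values. On sequences that activate only $C_j$, the strategy $A$ acts as a strategy for $G[C_j]$. So there is such a sequence $\omega_j$, of length at most $T$, with
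\[
 \Reg(A,\omega_j,1)\ge\lambda|\omega_j|+\Psi(G[C_j])-\delta>\lambda|\omega_j| .
\]
The symmetry of $A$ allows us to use expert $1$ for every $j$. The left side is at most $R$, so $|\omega_j|<T/2$.

Agents in different sets do not hear each other, so regrets add when the $\omega_j$ are concatenated. If $\omega_1\cdots\omega_{j-1}$ has length less than $T/2$, then $\omega_1\cdots\omega_j$ has length less than $T$. Its regret is then at most $R$ and exceeds $\lambda$ times its length, so its length is again less than $T/2$. By induction the full concatenation is admissible, and $R\ge\sum_j\big(\Psi(G[C_j])-\delta\big)$. Now let $\delta\to0$.
\end{proof}

\begin{theorem}
\label{t:upper}
For any number of experts and all $N,T,r$, we have $\Pi_r(N,T)\le N^{3/r}+2$.
\end{theorem}
\begin{proof}
Given $R$, run the averaged algorithm with $A^H$ attaining $\Psi(H)$. If $R_T^*(G)\le R$, then Lemma~\ref{l:super} applied to the components of $G[U]$ gives $\sum_Cw_C\Psi(G[C])\le R/\pi$. By \eqref{e:avg}, the regret against any expert is at most
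\[
 \sum_Cw_C\big(\Psi(G[C])+\lambda|\omega_C|\big)\le\frac R\pi+\lambda T=\big(N^{3/r}+2\big)R . \qedhere
\]
\end{proof}

\section{Deceptive Networks}
\label{s:deceptive}
From now on there are two experts. In the star example of \cite{ccm}, the center is rarely active but is heard by everyone, and its losses cancel the evidence of the leaves. That argument needs agents who cannot see where feedback comes from. Our agents see every source, so we hide instead which neighbors are the misleading ones.

\begin{definition}
Let $G$ be a random network on a fixed vertex set. Let $P$ and $Q$ be random disjoint sets of vertices whose cardinalities are deterministic and satisfy $|P|\ge3|Q|$. The triple $(G,P,Q)$ is \textsl{$r$-deceptive} if for every $v$, conditionally on $v\in P$, the triples
\[
 \big(G[B_r(v)],\,P\cap\Gamma_v,\,Q\cap\Gamma_v\big)
 \qquad\text{and}\qquad
 \big(G[B_r(v)],\,Q\cap\Gamma_v,\,P\cap\Gamma_v\big)
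\]
have the same law. Its \textsl{size} is $m=|P|+|Q|\ge 1$.
\end{definition}

On a deceptive network, local algorithms do no better, up to a constant, than $m$ isolated learners.

\begin{lemma}
\label{l:deceptive}
Let $(G,P,Q)$ be $r$-deceptive of size $m$, and let $\cg$ be a family of networks with $\Pb(G\in\cg)\ge31/32$. For every $T\ge m$, every $r$-local algorithm has regret at least $\sqrt{mT}/320$ on some network in $\cg$.
\end{lemma}
\begin{proof}
Let $\kappa=\frac1{10}\sqrt{m/T}$ and draw an independent uniform sign $\sigma$. Given $(G,P,Q,\sigma)$, draw the pairs $(v_t,y_t)$ i.i.d.\ as follows. The agent $v_t$ is uniform on $P\cup Q$. The label $y_t\in\{-1,1\}$ has mean $\kappa\sigma$ if $v_t\in P$, and mean $-\kappa\sigma$ if $v_t\in Q$. The expected regret against $\sigma$ in round $t$ is
\begin{equation}
\label{e:round}
 \frac\kappa2\,\E\Big[(1-\sigma x_t)\big(\I\{v_t\in P\}-\I\{v_t\in Q\}\big)\Big].
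\end{equation}

Fix $v$ and condition on $v\in P$. Since $m$ is deterministic, further conditioning on $v_t=v$ does not change the law of $(G,P,Q,\sigma)$ and of the earlier rounds. Let $\mu_\sigma$ be the law, given $\sigma$, of the view and history of $v$ before round $t$. Let $\nu_\sigma$ be the same law when the labels of $v$'s own rounds are replaced by fair signs.

Under $\nu_\sigma$, the observation is generated by a fixed rule from the view, the set of neighbors with positive bias, and the set of neighbors with negative bias. Changing $\sigma$ exchanges these two sets, so $\nu_+=\nu_-$ by deceptiveness. Agent $v$ is active at most $T/m$ times in expectation. A sign of mean $\pm\kappa$ has Kullback--Leibler divergence at most $\kappa^2$ from a fair one. The chain rule and data processing thus give $\mathrm{KL}(\mu_\sigma\|\nu_\sigma)\le\kappa^2T/m$. By Pinsker's inequality,
\[
 \E[\sigma x_t\mid v_t=v\in P]\le\mathrm{TV}(\mu_+,\mu_-)\le2\sqrt{\frac{\kappa^2T}{2m}}=\frac{\sqrt2}{10}\le\frac16 .
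\]

Since $\Pb(v_t\in P)\ge3/4$, the quantity \eqref{e:round} is at least $\frac\kappa2\big(\frac34\cdot\frac56-\frac14\cdot2\big)=\kappa/16$. Conditionally on any value of $(G,P,Q)$, it is at most $\kappa$. The event $G\in\cg$ therefore contributes at least $\kappa T/16-\kappa T/32=\sqrt{mT}/320$ to the expected regret. Some realization in this event has at least that regret.
\end{proof}

The proof is unchanged if histories carry time stamps, so all our lower bounds also hold for local agents with a global clock. Moreover, the activations in the proof are i.i.d. The only departure from the stochastic setting of \cite{ccm} is that the loss depends on who is active.

Our first application replaces each vertex of a star with a clique.

\begin{theorem}
\label{t:one}
Let $N=4n+3$ with $n\ge1$, and let $T\ge N$. Every $1$-local algorithm has regret at least $\sqrt{NT}/320$ on some network with $\alpha(G)=\chibar(G)=3$.
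\end{theorem}
\begin{proof}
Partition $[N]$ uniformly at random into a set $Q$ of size $n$ and sets $P_1,P_2,P_3$ of size $n+1$. Let $G$ be the union of the three cliques $Q\cup P_i$, and let $P=P_1\cup P_2\cup P_3$. The view of $v\in P$ is the complete graph on $\cn_v$. Given this view, $Q$ is a uniformly random half of $\Gamma_v$ and $P\cap\Gamma_v$ is the other half. So $(G,P,Q)$ is $1$-deceptive of size $N$, and Lemma~\ref{l:deceptive} applies.
\end{proof}

Isolated learners have regret $O(\sqrt{NT})$, and $R_T^*(G)=\Omega(\sqrt T)$ on every network. Hence $\Pi_1(N,T)=\Theta(\sqrt N)$ for $T\ge N$.

\section{Lower Bound for Local Algorithms}
\label{s:lower}
For general $r$ we plant six expanders in a network of large girth. Agents who know the network use only the planted edges, along which their neighbors form a representative sample. A local agent sees a tree, and cannot separate the planted edges from the misleading ones.

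These networks have no triangles, so clique covers gain at most a constant over isolated learning. The next lemma shows that much more is possible, uniformly in the horizon (for a proof, see Appendix~\ref{s:expander}). We write $\bar f$ for the average of the entries of a vector $f$.

\begin{lemma}
\label{l:expander}
Let $Y$ be a network with $n$ agents and let $0<\e\le1/4$. Suppose that $K$ is a symmetric nonnegative matrix, supported on the edges of $Y$, whose row sums are at most $4$ and which satisfies
\begin{equation}
\label{e:sampler}
 \sum_v\big|(Kf)_v-\bar f\big|\le\e^{20}\,n\,\|f\|_\infty\qquad\text{for all }f\in\R^n .
\end{equation}
Then $R_T^*(Y)\le6\sqrt{\e nT}$ for every $T$.
\end{lemma}

We use two classical results.
\begin{itemize}
\item (Lubotzky, Phillips, and Sarnak \cite{lps}.) Let $p,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. There is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices, with girth at least $2\log_pq$, all but one of whose adjacency eigenvalues lie in $[-2\sqrt p,2\sqrt p]$.
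\item (Linnik \cite{linnik}.) For an absolute constant $L$ and every $k\ge2$, the least prime congruent to $1$ modulo $k$ is at most $k^L$.
\end{itemize}

\begin{theorem}
\label{t:lower}
There is an absolute constant $C$ such that, for all integers $r\ge1$ and $s\ge2$, there are an integer $n$ with $6n\le s^{Cr}$ and a family $\cg$ of networks on $6n$ vertices with the following properties for every $T\ge4n$.
\begin{enumerate}
\item Every $G\in\cg$ has $R_T^*(G)\le36\sqrt{nT}/s$.
\item Every $r$-local algorithm has regret at least $\sqrt{nT}/160$ on some $G\in\cg$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p$ be the least prime congruent to $1$ modulo $100s^{80}$, and let $q$ be the least prime congruent to $1$ modulo $4p^{r+1}$. By quadratic reciprocity, $p$ is a square modulo $q$. Let $X$ be the corresponding graph of \cite{lps}. It has degree $D=p+1\ge100s^{80}$ and girth at least $2r+2$. By Linnik's theorem it has $n\le s^{O(r)}$ vertices.

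\emph{The network.} For each edge $uw$ of $X$, draw $a_{uw}=-a_{wu}$ uniformly from the symmetric set $\{0,1,3,5\}\subset\Z_6$. For each vertex $u$, draw $\theta_u$ uniformly from $\Z_6$. All draws are independent. The network $G$ has vertex set $V(X)\times\Z_6$. For each edge $uw$ of $X$ and each $i\in\Z_6$, it joins
\[
 (u,i)\quad\text{to}\quad(w,i+b_{uw}),\qquad\text{where }b_{uw}=\theta_u-\theta_w+a_{uw}.
\]
The \textsl{type} of $(u,i)$ is $i+\theta_u$. Crossing an edge above $uw$ adds $a_{uw}$ to the type. Let $P$ consist of the $3n$ vertices of even type, and let $Q$ consist of the $n$ vertices of type $1$.

\emph{The triple is $r$-deceptive.} Fix $v=(u,i)$. The ball of radius $r$ around $u$ induces a tree in $X$, and the view of $v$ is determined by the values of $b$ on this tree. Given $a$ and $\theta_u$, these values are independent and uniform, because each step away from the root involves a fresh $\theta_w$. They are therefore independent of $(a,\theta_u)$.

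Condition on these values and on $\theta_u$, with $i+\theta_u$ even. The neighbors of $v$ have independent types $i+\theta_u+a_{uw}$. Each neighbor is in $P$ with probability $1/4$ and in $Q$ with probability $1/4$. This law is symmetric in $P$ and $Q$, as required.

\emph{The network is easy when it is known.} Let $Y$ be the spanning subgraph of $X$ formed by the edges with $a_{uw}=0$. The vertices of each type induce a copy of $Y$ in $G$. Write $A_X,A_Y$ for the adjacency matrices and $J$ for the all-ones matrix. The matrix $K=\frac4DA_Y$ has row sums at most $4$, and
\[
 K-\frac Jn=\frac4D\Big(A_Y-\frac{A_X}4\Big)+\frac1D\Big(A_X-\frac DnJ\Big).
\]
For $f,f'\in\{-1,1\}^n$, the quantity $f'^\top(A_Y-A_X/4)f$ is a sum of $nD/2$ independent centered terms, each with range at most $2$. By Hoeffding's inequality it exceeds $2n\sqrt D$ with probability at most $e^{-4n}$. Take a union bound over the $4^n$ pairs and use $\|A_X-\frac DnJ\|\le2\sqrt D$. With probability at least $1-e^{-2n}\ge31/32$,
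\[
 f'^\top\Big(K-\frac Jn\Big)f\le\frac{10n}{\sqrt D}\le s^{-40}n
 \qquad\text{for all }f,f'\in\{-1,1\}^n .
\]
By bilinearity this gives \eqref{e:sampler} with $\e=s^{-2}$. Let $\cg$ be the family of networks that arise from these outcomes.

Running the strategy of Lemma~\ref{l:expander} separately on the six copies of $Y$ proves the first claim. Lemma~\ref{l:deceptive} with $m=4n$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bound is Theorem~\ref{t:upper}. For the lower bound let $s=\lfloor N^{1/(Cr)}\rfloor$. If $s\ge2$, then Theorem~\ref{t:lower} with the target $R=36\sqrt{nT}/s$ gives $\Pi_r(N,T)\ge s/5760$. If $s=1$, the same inequality follows from $\Pi_r(N,T)\ge1$. In both cases $s\ge N^{1/(Cr)}/2$.
\end{proof}

\section{Lower Bound for the Clique-Covering Rate}
\label{s:cliques}
The networks of Theorem~\ref{t:lower} have clique-covering number of order $N$. That theorem thus leaves open whether the more modest rate $\sqrt{\chibar T}$ can be attained from a small radius. We now show that it cannot.

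We start from a fixed graph in which a small random subset is deceptive and has a small clique cover. The remaining vertices are expensive to cover. To repair this, we replace every vertex by a large graph, its \textsl{fiber}, which is cheap to cover when the vertex lies outside the subset. This information is split into random bits stored far apart, so no agent can read it.

\begin{theorem}
\label{t:cliques}
There is an absolute constant $C$ such that, for all integers $r\ge1$ and $s\ge2$, there are a number $\chi$ and a family $\cg$ of networks on $N\le s^{Cr\ln(2r)}$ vertices with the following properties.
\begin{enumerate}
\item Every $G\in\cg$ has $\frac34\chi\le\alpha(G)\le\chibar(G)\le\chi$.
\item For every $T\ge N$, every $r$-local algorithm has regret at least $\sqrt{s\chi T}/320$ on some $G\in\cg$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The base graph.} Let $q=s+s^2(s+1)$. Let $H$ be the graph on $[q]^3$ in which two points are adjacent when they differ in exactly one coordinate. Put $Q_0=[s]^3$, and call the $3s^2$ axis-parallel lines that meet $Q_0$ the \textsl{main lines}. On each main line choose $s+1$ points outside $Q_0$, never using the same value of the free coordinate on two parallel lines. Let $P_0$ be the set of these $3s^2(s+1)$ points. A point of $P_0$ has exactly $s$ neighbors in $P_0$ and $s$ neighbors in $Q_0$, all on its own main line.

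Apply independent uniform permutations to the three coordinates. Let $P',Q'$ be the images of $P_0,Q_0$, and move the main lines accordingly. Fix a point $a$ and condition on $a\in P'$. Its sets of neighbors in $P'$ and in $Q'$ are disjoint $s$-subsets of one line through $a$. Any two such subsets are exchanged by a permutation of one coordinate that fixes $a$, and this permutation preserves the law of $(P',Q')$. Hence, given $a\in P'$,
\begin{equation}
\label{e:exch}
 \big(P'\cap\Gamma_a,\,Q'\cap\Gamma_a\big)\quad\text{has the same law as}\quad\big(Q'\cap\Gamma_a,\,P'\cap\Gamma_a\big),
\end{equation}
where $\Gamma_a$ is taken in $H$.

\emph{The gadget.} Let $Z=\{\mathsf L,\mathsf R\}\cup\big(\{0,1\}\times[2r]\big)$. For bits $b,c$, the graph $F_{b,c}$ on $Z$ consists of the two paths $(i,1),\dots,(i,2r)$ for $i=0,1$, an edge from $\mathsf L$ to $(b,1)$, and an edge from $\mathsf R$ to $(c,2r)$. Partition $Z$ into $2r+2$ \textsl{blocks}: $\{\mathsf L\}$, $\{\mathsf R\}$, and the pairs $\{(i,2j-1),(i,2j)\}$. Each block is a clique in every $F_{b,c}$.

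If $b=c$, then $F_{b,c}$ has a perfect matching, so it is covered by $2r+1$ cliques. If $b\ne c$, then
\[
 I_b=\{\mathsf L,\mathsf R\}\cup\big\{(b,2j),\,(1-b,2j-1):j\in[r]\big\}
\]
is independent and meets each block exactly once. Give height $0$ to $\mathsf L$, height $j$ to $(i,j)$, and height $2r+1$ to $\mathsf R$.

\emph{The network.} Let $k=\lceil(2r+2)\ln(q^3)\rceil$ and $\beta=(2r+2)^k$, so that $q^3(2r+1)^k\le\beta$. For $a\in[q]^3$ and $i\in[k]$, draw independent uniform bits $b_{a,i}$. Set $c_{a,i}=1-b_{a,i}$ if $a\in P'\cup Q'$, and $c_{a,i}=b_{a,i}$ otherwise. The network $G$ has vertex set $[q]^3\times Z^k$. Distinct vertices $(a,z)$ and $(a',z')$ are adjacent in two cases:
\begin{itemize}
\item $a=a'$, and for every $i$ the vertices $z_i,z_i'$ are equal or adjacent in $F_{b_{a,i},c_{a,i}}$;
\item $a$ and $a'$ are adjacent in $H$, and for every $i$ the vertices $z_i,z_i'$ lie in the same block.
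\end{itemize}
Since $q\le s^5$, the number of vertices is $q^3(4r+2)^k\le s^{Cr\ln(2r)}$. Let
\[
 P=\Big\{(a,z):a\in P',\ z\in\textstyle\prod_iI_{b_{a,i}}\Big\},
\]
and define $Q$ from $Q'$ in the same way. Each fiber above $P'\cup Q'$ contains $\beta$ vertices of $P\cup Q$, one in each product of blocks, and these are pairwise non-adjacent. Thus $|P|\ge3|Q|$ and $m=|P|+|Q|\ge4s^3\beta$.

\emph{The clique cover.} A main line times a product of blocks is a clique of $G$. These $3s^2\beta$ cliques cover all fibers above $P'\cup Q'$. Every other fiber is covered by $(2r+1)^k$ products of matching edges, so all of them together need at most $\beta$ cliques. Therefore $\chibar(G)\le\chi:=4s^2\beta$. Now pick one point of $P'$ on each main line. The vertices of $P$ above these points form an independent set of size $3s^2\beta$. This proves the first claim for the family $\cg$ of all possible outcomes.

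\emph{The triple is $r$-deceptive.} Fix $v=(a,z)$. An edge of $G$ changes the height of each coordinate by at most one. So $B_r(v)$ lies in the deterministic set $S$ of vertices whose $i$-th height is within $r$ of the height of $z_i$, for every $i$.

If $z_i$ has height at most $r$, then no vertex of $S$ has $i$-th coordinate $\mathsf R$, and we put $e_{a',i}=b_{a',i}$ for all $a'$. Otherwise no vertex of $S$ has $i$-th coordinate $\mathsf L$, and we put $e_{a',i}=c_{a',i}$. The array $e$ determines $G[S]$, and hence the view of $v$. It is uniformly distributed given $(P',Q')$, so it is independent of $(P',Q')$.

Define $\hat b_{a',i}=e_{a',i}$ in the first case and $\hat b_{a',i}=1-e_{a',i}$ in the second. Then $\hat b_{a',i}=b_{a',i}$ whenever $a'\in P'\cup Q'$. Let $\phi_e(a')=(a',z')$, where $z_i'$ is the element of $I_{\hat b_{a',i}}$ in the block of $z_i$. The map $\phi_e$ depends only on $e$. We have $v\in P$ if and only if $a\in P'$ and $\phi_e(a)=v$, and in that case
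\[
 P\cap\Gamma_v=\phi_e(P'\cap\Gamma_a),\qquad Q\cap\Gamma_v=\phi_e(Q'\cap\Gamma_a).
\]
Conditioning on $e$ and using \eqref{e:exch} shows that $(G,P,Q)$ is $r$-deceptive. Since $m\ge s\chi$, the second claim follows from Lemma~\ref{l:deceptive}.
\end{proof}

Taking $s$ as large as a given bound $N$ on the number of agents allows, the loss over $\sqrt{\chibar T}$ is at least a constant times $N^{\Omega(1/(r\log 2r))}$. Together with Theorem~\ref{t:cover}, this places the radius needed for regret $O(\sqrt{\chibar T})$ between $\Omega(\log N/\log\log N)$ and $O(\log N)$.

\section{Conclusions}
\label{s:conclusions}
Under adversarial activations, knowing the network only up to distance $r$ costs a factor $N^{\Theta(1/r)}$ in regret. For prediction with expert advice, the structure beyond $O(\log N)$ hops is never worth more than a constant factor, once a target regret is announced. No asymptotically smaller radius suffices, although feedback travels only one hop. This contrasts with activations that are i.i.d.\ and independent of the losses, where the optimal rate needs no knowledge of the network \cite{ccm}.

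Some questions remain. We have not determined the constant in the exponent, and for the rate $\sqrt{\chibar T}$ our upper and lower exponents differ by a factor of order $\log 2r$. The algorithms of Section~\ref{s:upper} are not computationally efficient. Finally, we do not know whether the guarantee of Theorem~\ref{t:upper} can be obtained without announcing the target $R$.

\begin{thebibliography}{99}
\bibitem{acl} J.~Achddou, N.~Cesa-Bianchi, and P.~Laforgue. Multitask online learning: Listen to the neighborhood buzz. In \emph{AISTATS}, 2024.
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Competitive collaborative learning. \emph{Journal of Computer and System Sciences}, 74(8):1271--1288, 2008.
\bibitem{ckr} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing}, 34(2):358--372, 2005.
\bibitem{ccd} N.~Cesa-Bianchi, T.~Cesari, and R.~Della Vecchia. Cooperative online learning with feedback graphs. \emph{Transactions on Machine Learning Research}, 2024.
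\bibitem{ccm} N.~Cesa-Bianchi, T.~Cesari, and C.~Monteleoni. Cooperative online learning: Keeping your neighbors updated. In \emph{ALT}, PMLR 117:234--250, 2020.
\bibitem{cgmm} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
\bibitem{cl} Y.-J.~Chang and Z.~Li. The complexity of distributed approximation of packing and covering integer linear programs. arXiv:2305.01324, 2023.
\bibitem{gs} K.~Gatmiry and J.~Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571, 2024.
\bibitem{himm} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. \emph{Journal of Machine Learning Research}, 23(78):1--49, 2022.
\bibitem{kp} M.~A.~Krasnosel'skii and A.~V.~Pokrovskii. \emph{Systems with Hysteresis}. Springer, 1989.
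\bibitem{kmw} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{Journal of the ACM}, 63(2), 2016.
\bibitem{ll} S.~Li and J.~Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.
\bibitem{ls} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13(4):441--454, 1993.
\bibitem{linnik} Yu.~V.~Linnik. On the least prime in an arithmetic progression, I and II. \emph{Matematicheskii Sbornik}, 15(57), 1944.
\bibitem{loch} R.~M.~{\L}ochowski. A new theorem on the existence of the Riemann--Stieltjes integral and an improved version of the Lo\'eve--Young inequality. \emph{Journal of Inequalities and Applications}, 2015.
\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8(3):261--277, 1988.
\bibitem{mn} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{Journal of the European Mathematical Society}, 9(2):253--275, 2007.
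\bibitem{py} C.~H.~Papadimitriou and M.~Yannakakis. Linear programming without the matrix. In \emph{STOC}, 1993.
\end{thebibliography}

\appendix

\section{Learning on Expanders}
\label{s:expander}
In this appendix we prove Lemma~\ref{l:expander}. Each agent runs projected gradient steps on its neighbors' labels, and so imitates a single learner who sees everything. The imitation is imperfect, and over a long horizon the adversary could exploit the same small error repeatedly. To prevent this, each agent first filters its own labels. When their cumulative sum drifts or oscillates a lot, the agent can predict them well enough alone, and it gradually withdraws them from the common pool.

We work in continuous time. A \textsl{path} is a Lipschitz function $f\colon[0,T]\to\R$ with $f(0)=0$ that is monotone on every interval $[t-1,t]$, $t\in[T]$. We write $\|f\|$ for its supremum norm, $\Var_t(f)$ for its total variation on $[0,t]$, and $\Var(f)=\Var_T(f)$. Integrals are over $[0,T]$ unless stated otherwise.

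For $h>0$, the \textsl{play operator} \cite{kp} maps $f$ to the path $q=\play_hf$ defined as follows. We set $q(0)=0$, and for $\tau\in[t-1,t]$ we let $q(\tau)$ be the point of $[f(\tau)-h,f(\tau)+h]$ nearest to $q(t-1)$. Thus $\|f-q\|\le h$. The path $q$ increases only when $f-q=h$, and decreases only when $f-q=-h$. Neither $q$ nor $f-q$ moves faster than $f$. The following properties are standard. Their use to bound integrals of irregular paths is in the spirit of \cite{loch}.

\begin{lemma}
\label{l:play}
Let $f,f'$ be paths, and let $q=\play_hf$ and $q'=\play_hf'$.
\begin{enumerate}
\item[(i)] $\int(f-q)\dif f\ge h\Var(q)$.
\item[(ii)] $\|q-q'\|\le\|f-f'\|$.
\item[(iii)] If $g(0)=0$ and $\|f-g\|\le h$, then $\Var(q)\le\Var(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The integral equals $\frac12(f-q)^2(T)+\int(f-q)\dif q$, and the last term is $h\Var(q)$.

(ii) While $q-q'>\|f-f'\|$, we have $-h\le f-q<f'-q'\le h$. So $q$ cannot increase and $q'$ cannot decrease. Hence $q-q'$ never exceeds $\|f-f'\|$, and the same holds for $q'-q$.

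(iii) Split the motion of $q$ into alternating maximal upward and downward movements. At the end of an upward movement $f=q+h$, so $g\ge q$. At the end of a downward movement $g\le q$, and at time $0$ we have $g=q$. Between any two consecutive times of this kind, $g$ therefore changes by at least as much as $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:expander}]
Pad the sequence to length $T$ with zero labels, and fix a comparator $\sigma$. Let $\eta=2\sqrt{\e n/T}$. Let $z_v$ be the path that moves linearly by $\eta y_t$ during $[t-1,t]$ if $v_t=v$, and stays constant otherwise. Put
\[
 h_1=\e,\qquad h_2=\e^3,\qquad h_3=\e^5,\qquad\delta=h_1+h_2+h_3\le2\e .
\]

\emph{Step 1: the filter.} Fix an agent and drop its index. Let $a$ be the projection of $z$ onto $[-1,1]$. For $j=1,2,3$ define
\begin{gather*}
 \zeta(t)=\int_0^t(1-|a|)\dif z=a(t)-\tfrac12a(t)|a(t)|,\qquad
 q_j=\play_{h_j}\zeta,\qquad
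 e=\sum_{j}(\zeta-q_j),\\
 \theta(t)=\min\Big\{1,\ \delta+\sum_jh_j\Var_t(q_j)\Big\},\qquad
 g(t)=\int_0^t(1-\theta)\dif\zeta,\qquad
 g^{(j)}(t)=\int_0^t(1-\theta)\dif q_j .
\end{gather*}
We have $\|\zeta\|\le1/2$ and $|e|\le\delta\le\theta\le1$, and $\theta$ is nondecreasing. Integration by parts gives $\big|\int_0^t(1-\theta)\dif f\big|\le\|f\|$ for every path $f$. Also, $1-\theta$ vanishes once $\Var_t(q_j)\ge1/h_j$. Therefore
\begin{equation}
\label{e:tame}
 \|g\|\le\tfrac12,\qquad\|g-g^{(j)}\|\le h_j,\qquad\Var\big(g^{(j)}\big)\le1/h_j .
\end{equation}

\emph{Step 2: the strategy.} We restore the indices, and from now on $g$ and $g^{(j)}$ denote the vectors of all agents' paths. Let $H=4\e$ and define
\[
 u_v=(Kg)_v,\qquad p_v=\play_Hu_v,\qquad\xi_v=\frac{u_v-p_v}H,\qquad
 x_v=a_v+(1-|a_v|)\big(e_v+(1-\theta_v)\xi_v\big).
\]
In round $t$ the active agent predicts $x_t=x_{v_t}(t-1)$. This lies in $[-1,1]$ because $|\xi_v|\le1$ and $|e_v|\le\theta_v$. It is a function of the agent's history: $g_w$ depends only on the labels of $w$, the matrix $K$ is supported on edges, and the play operator ignores intervals on which its input is constant.

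While $z_v$ moves, $\xi_v$ is constant because $K_{vv}=0$. The functions $a_v$ and $\theta_v$ move no faster than $z_v$, and $e_v$ moves at most three times as fast. So $x_v$ moves at most six times as fast as $z_v$, which gives
\begin{equation}
\label{e:discrete}
 \eta\sum_t(\sigma-x_t)y_t\le\sum_v\int(\sigma-x_v)\dif z_v+3\eta^2T .
\end{equation}

\emph{Step 3: the cost of the filter.} By the definitions,
\[
 \int(\sigma-x_v)\dif z_v
 =\int(\sigma|a_v|-a_v)\dif z_v+\int(\sigma\theta_v-e_v)\dif\zeta_v+\int(\sigma-\xi_v)\dif g_v .
\]
The first integrand is a function of $z_v$ that is nonpositive for $z_v\ge0$ and nonnegative for $z_v\le0$. Since $z_v(0)=0$, the first integral is at most zero. For the second, integration by parts and $\|\zeta_v\|\le1/2$ give $\big|\int\theta_v\dif\zeta_v\big|\le\theta_v(T)$, while Lemma~\ref{l:play}(i) gives $\int e_v\dif\zeta_v\ge\theta_v(T)-\delta$. Hence
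\begin{equation}
\label{e:filter}
 \sum_v\int(\sigma-x_v)\dif z_v\le2\e n+\sum_v\int(\sigma-\xi_v)\dif g_v .
\end{equation}

\emph{Step 4: the samples are accurate at all times.} We claim that
\begin{equation}
\label{e:uniform}
 \sum_v\|u_v-\bar g\|\le11\e^5n .
\end{equation}
By \eqref{e:tame} and the bound on the row sums, replacing $g$ with $g^{(3)}$ changes $u_v-\bar g$ by at most $5h_3$. The function $\frac1n\sum_w\Var_t(g_w^{(3)})$ is continuous in $t$ and at most $1/h_3$. We can thus cut $[0,T]$ into at most $2/h_3^2$ intervals, on each of which it grows by at most $h_3$.

Fix one interval. Let $f$ be the value of $g^{(3)}$ at its start, and let $f'$ be the vector of the variations of the $g_w^{(3)}$ over it. All entries of $f$ and $f'$ are at most $1/h_3$ in absolute value, and $\overline{f'}\le h_3$. Since $K$ is nonnegative, throughout the interval
\[
 \Big|(Kg^{(3)})_v-\overline{g^{(3)}}\Big|
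 \le\big|(Kf)_v-\bar f\big|+(Kf')_v+\overline{f'}
 \le\big|(Kf)_v-\bar f\big|+\big|(Kf')_v-\overline{f'}\big|+2h_3 .
\]
Bound the first two terms on the right by their sums over all intervals. Then sum over $v$ and apply \eqref{e:sampler}. We obtain
\[
 \sum_v\|u_v-\bar g\|\le7h_3n+\frac2{h_3^2}\cdot\frac{2\e^{20}n}{h_3}=11\e^5n .
\]

\emph{Step 5: comparison with a single learner.} Let $p=\play_H\bar g$ and $\xi=(\bar g-p)/H$. By Lemma~\ref{l:play}(i), $\int\xi\dif\bar g\ge\Var(p)\ge|\bar g(T)|-H$. Thus
\begin{equation}
\label{e:ideal}
 \sum_v\int(\sigma-\xi)\dif g_v=n\int(\sigma-\xi)\dif\bar g\le4\e n .
\end{equation}
Since $K$ is symmetric, $\sum_v\int u_v\dif g_v=\frac12g(T)^\top Kg(T)$. Hence
\begin{equation}
\label{e:diff}
 H\sum_v\int(\xi-\xi_v)\dif g_v
 =\frac12\Big(n\bar g(T)^2-g(T)^\top Kg(T)\Big)+\sum_v\int(p_v-p)\dif g_v .
\end{equation}
The first term on the right is at most $\e^{20}n$, by \eqref{e:sampler} and \eqref{e:tame}.

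For the second term, note that $\|u_v-(Kg^{(1)})_v\|\le4h_1=H$. Lemma~\ref{l:play}(iii) and \eqref{e:tame} give $\Var(p_v)\le4/\e$, and in the same way $\Var(p)\le1/\e$. Write $g_v=g_v^{(2)}+(g_v-g_v^{(2)})$ and integrate the second part by parts. Using Lemma~\ref{l:play}(ii),
\[
 \Big|\int(p_v-p)\dif g_v\Big|
 \le\frac{\|p_v-p\|}{h_2}+2h_2\Var(p_v-p)
 \le\frac{\|u_v-\bar g\|}{\e^3}+10\e^2 .
\]
By \eqref{e:uniform}, the right side of \eqref{e:diff} is at most $\e^{20}n+21\e^2n\le22\e^2n$. Therefore $\sum_v\int(\xi-\xi_v)\dif g_v\le6\e n$.

Combining this with \eqref{e:filter} and \eqref{e:ideal} gives $\sum_v\int(\sigma-x_v)\dif z_v\le12\e n$. By \eqref{e:discrete}, the regret is
\[
 \frac12\sum_t(\sigma-x_t)y_t\le\frac{6\e n}\eta+\frac{3\eta T}2=6\sqrt{\e nT}. \qedhere
\]
\end{proof}

\end{document}
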